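# Limits of Shrinking in Maximum Flow Computations: Exact Worst Cases and the Effect of Lookahead

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking vertex sets is a standard way to preprocess maximum flow instances. Liers and Pardella gave conditions, ranging from single edges to arbitrary subgraphs, under which it preserves flows. We determine how much reduction these conditions guarantee. In an undirected network with positive integer capacities, consider a connected subgraph that avoids source and sink and is attached to the rest by total capacity $k\ge3$. The largest number of vertices that can survive exhaustive shrinking inside this subgraph is exactly $3^{(k-3)/2}$ for odd $k$ and $2\cdot3^{(k-4)/2}$ for even $k$. The extremal instances are cubic with unit capacities, and planar instances come within a constant factor. The construction also shows that a decomposition bound of Chalermsook, Das, Laekhanukit and Vaz is exactly tight.

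Stronger local conditions do not change the growth rate. Allow every correct rule that works inside the subgraph and inspects a set of any size, all vertices within distance $o(k)$ of it, and $o(k^2)$ further vertices. Then $3^{k/2-o(k)}$ vertices can still survive, although by a theorem of Kratsch and Wahlström a contraction to $\mathcal O(k^3)$ vertices always exists.

*Keywords:* maximum flow, subgraph shrinking, well-linked set, mimicking network, lower bound

## 1. Introduction

A maximum flow instance can often be made smaller by identifying vertices that a minimum cut has no need to separate. Padberg and Rinaldi [10] developed such shrinking operations for the global minimum cut problem. Liers and Pardella [9] carried them over to maximum $s$-$t$ flows and showed that they trivialize several textbook worst cases. They also pointed out that the operations can simplify subgraphs of larger instances. This work asks how small such a subgraph is guaranteed to become.

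We use the following setting. The network $G=(V,E)$ is undirected and has positive integer capacities. An edge of capacity $c$ is treated as $c$ parallel edges. For disjoint vertex sets $A$ and $B$, let $E(A,B)$ be the set of edges between them and let $e(A,B)=|E(A,B)|$. We write $\delta(A)=E(A,V\setminus A)$ and $d(A)=|\delta(A)|$. A *region* is a set $R\subseteq V\setminus\{s,t\}$ that induces a connected subgraph. Its *boundary capacity* is $k=d(R)$. All operations considered here shrink subsets of $R$, so they keep $R$ connected and leave $k$ unchanged.

The operations in [9] start with *shrink max edge* (SME), continue with triangle SME, and end with the following condition for subgraphs [9, Theorem 4]. A set $Z$ may be shrunk if there is a set $Y$ of common neighbours of $Z$ such that, for all $\emptyset\ne W\subsetneq Z$ and all $T\subseteq Y$,

$$d(W)\le2\big(e(W,T)+e(W,Z\setminus W)\big)\quad\text{or}\quad d(Z\setminus W)\le2\big(e(Z\setminus W,Y\setminus T)+e(W,Z\setminus W)\big).\tag{1}$$

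For $Y=\emptyset$ this says that $Z$ is *well-linked*: every partition $Z=A\cup B$ satisfies

$$e(A,B)\ge\min\{e(A,V\setminus Z),\,e(B,V\setminus Z)\}.\tag{2}$$

Liers and Pardella show that (1) is hard to verify. We disregard running time and study what the condition can achieve at all.

Contractions have also been studied for mimicking networks, which were introduced by Hagerup et al. [4]. Chuzhoy [3] contracted approximately well-linked sets to preserve cuts up to a constant factor. Chalermsook, Das, Laekhanukit and Vaz [2] call a set *connectivity-$q$ linked* if it satisfies (2) with the right-hand side capped at $q$. They show that a region with $k\ge2q-1$, where $q\ge2$, can be partitioned into at most

$$3^{q-2}(k-2q+2)\tag{3}$$

such sets [2, proof of Theorem 9]. Korhonen [7, Lemma 2.2] uses a similar partition into at most $2^k$ well-linked sets in hypergraphs.

These upper bounds are exponential. In contrast, the matroid method of Kratsch and Wahlström [8] implies that every region can be contracted to $\mathcal O(k^3)$ vertices without any loss. Exponential lower bounds for mimicking networks, such as those of Karpov et al. [6], are therefore in terms of the number of terminals and need large capacities. Jenner et al. [5] bound the success probability of randomized local contraction, which is a different model. To our knowledge, no superpolynomial lower bound in $k$ was known even for condition (2).

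Two questions arise. Is the exponential bound only a weakness of the analysis? If it is not, can better local conditions reach polynomial size? We answer both negatively. Let $f(k)=1$ for $k\le3$, and for larger $k$ let

$$f(k)=3^{(k-3)/2}\ \ (k\text{ odd}),\qquad f(k)=2\cdot3^{(k-4)/2}\ \ (k\text{ even}).$$

We prove that for $k\ge3$ the worst-case size of a region after exhaustive use of (1) is exactly $f(k)$, and that (3) is attained for all $q\ge2$ and $k\ge2q-1$ (Theorem 6).

We then admit every correct rule that also inspects the vertices of $R$ within distance $r$ of $Z$ and any $m$ further vertices of $R$. Once $k$ exceeds a constant multiple of $1+r+\sqrt m$, there are regions with $3^{k/2-\mathcal O(1+r+\sqrt m)}$ vertices on which no such rule applies (Theorem 8). For fixed $r$ and $m$, the special case $Y=\emptyset$ of (1) is thus worst-case optimal up to a constant factor. For rules that see only the edges incident with $Z$, planar regions already reach $\Omega(f(k))$ vertices (Theorem 10).

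Section 2 defines the admissible rules and collects the upper bounds. Section 3 constructs the extremal regions. Section 4 treats rules with lookahead, Section 5 treats planar regions, and Section 6 concludes.

## 2. Shrinking Inside a Region

### 2.1. Safe Operations

A set $S$ *splits* $Z$ if both $Z\cap S$ and $Z\setminus S$ are nonempty. Let $Z\subseteq U\subseteq R$ with $|Z|\ge2$. We call $Z$ *safe in the window $U$* if, for every $T\subseteq V\setminus U$, the minimum of $d(S)$ over all $S$ with $S\setminus U=T$ is attained by a set that does not split $Z$. This property depends only on the edges incident with $U$.

If $Z$ is safe, some minimum $s$-$t$ cut does not split it, so shrinking $Z$ preserves the maximum flow value. Suppose instead that the definition fails for some $T$. Join a new source to $T$ and a new sink to $V\setminus(U\cup T)$ by edges of large capacity. In this network, shrinking $Z$ increases the maximum flow value. Hence a rule that reads only the edges incident with $U$, and is correct in every network, can shrink only sets that are safe in $U$.

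The conditions of [9] for undirected graphs use the window $U=Z$. To see directly that (1) implies safety, let $S$ split $Z$ and apply (1) with $W=Z\cap S$ and $T=Y\setminus S$. The first alternative gives $d(S\setminus Z)\le d(S)$, and the second gives $d(S\cup Z)\le d(S)$.

We call $U$ an *$(r,m)$-window* of $Z$ if all but at most $m$ vertices of $U$ are within distance $r$ of $Z$ in $G[R]$. A region is *$(r,m)$-irreducible* if no set is safe in any of its $(r,m)$-windows. For $r=m=0$ we say *irreducible*. The set $Z$ may be arbitrarily large and need not be connected.

In all our instances the $k$ boundary edges end in $k$ distinct *outside vertices* other than $s$ and $t$. We ignore edges that are not incident with $R$. The symbol $\triangle$ denotes symmetric difference.

**Observation 1.** *Suppose $S$ splits $Z$ and $d(S\triangle D)>d(S)$ for every $D\subseteq U$ that meets $Z$. Then $Z$ is not safe in $U$.*

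Indeed, take $T=S\setminus U$. Every competing set that does not split $Z$ has the form $S\triangle D$ for such a $D$.

We call a partition $X=A\cup B$ *pinned* if

$$d(D)>2\,|\delta(D)\cap E(A,B)|\qquad\text{for all }\emptyset\ne D\subseteq X.$$

The identity $d(S\triangle D)-d(S)=d(D)-2|\delta(D)\cap\delta(S)|$ gives the next observation.

**Observation 2.** *Let $X=A\cup B$ be pinned, let $S\cap X=A$, and let $\delta(S)\cap\delta(X)=\emptyset$. Then $d(S\triangle D)>d(S)$ for all nonempty $D\subseteq X$.*

### 2.2. Upper Bounds

Both bounds in this subsection follow from earlier work. Part (b) of the first lemma is the case $q=\lceil k/2\rceil$ of (3), and we include a proof for completeness.

**Lemma 1.** *Let $X$ be a connected vertex set with $d(X)=k$.*

*(a) If $X$ is not well-linked, it has a partition into connected sets $A$ and $B$ with $d(A),d(B)<k$.*

*(b) If $X$ contains no well-linked set of two or more vertices, then $|X|\le f(k)$.*

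PROOF (LEMMA 1). (a) Among the partitions of $X$ that violate (2), choose one that minimizes $e(A,B)$. The violation is equivalent to $d(A),d(B)<k$. Suppose $A$ consists of nonempty parts $A_1,A_2$ with no edge between them. One of them, say $A_1$, satisfies $e(A_1,B)<e(A_1,V\setminus X)$. As $X$ is connected, $e(A_1,B)<e(A,B)$. So $(A_1,A_2\cup B)$ violates (2) with a smaller cut, a contradiction. The same argument applies to $B$.

(b) We use induction on $k$. If $|X|\ge2$, take $A$ and $B$ from (a). Since $e(A,B)\ge1$ and (2) is violated, $k\ge4$. For even $k$ we get $|X|\le2f(k-1)=f(k)$. For odd $k$, the sum $d(A)+d(B)=k+2e(A,B)$ is odd. Hence $|X|\le f(k-1)+f(k-2)=f(k)$. □

**Lemma 2.** *There is an integer $\gamma$ such that every $(0,2\gamma k^3)$-irreducible region of boundary capacity $k\ge1$ has at most $\gamma k^3$ vertices.*

PROOF (LEMMA 2). We use the following case of [8, Theorem 3]. In a directed graph with a set $M$ of at most $k$ vertices, some set of $\mathcal O(k^3)$ vertices contains a minimum $(A,B)$-vertex cut for all $A,B\subseteq M$. Here cuts may meet $A$ and $B$.

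Let $X\subseteq R$ be connected with $d(X)\le k$. Form the graph whose vertices are the edges incident with $X$, two of them being adjacent if they share an end in $X$. Apply the theorem with $M=\delta(X)$. For suitable $\gamma$ we obtain fewer than $\gamma k^3$ edges that contain a minimum cut for every assignment of $V\setminus X$ to the two sides. If $|X|>\gamma k^3$, some edge $uv$ inside $X$ is not among them. Then $\{u,v\}$ is safe in the window $X$.

Now let $R$ be as in the statement and suppose $|R|>\gamma k^3$. No subset of $R$ with two or more vertices is well-linked. By repeatedly passing to the larger part in Lemma 1(a), we reach a connected set $X$ with $d(X)\le k$ and $\gamma k^3<|X|\le2\gamma k^3$. It contains a pair that is safe in $X$, a contradiction. □

## 3. Worst-Case Instances for Subgraph Shrinking

### 3.1. Chains of Balanced Pieces

A *piece of width $c$* is a connected graph with $2c+1$ *ports*, which are edges with only one end in the piece. There are $c$ numbered left ports, $c$ numbered right ports, and one spare port. For a vertex set $W$ of the piece, $d(W)$ includes the ports at $W$. Let $\lambda(W)$ and $\rho(W)$ be the numbers of left and right ports at $W$. The piece is *balanced* if

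$$d(W)\ge\max\{3,\ 2\lambda(W)+1,\ 2\rho(W)+1\}\qquad\text{for all }W\neq\emptyset.$$

A *chain* is a row of copies of a piece in which, for every $i$, the $i$-th right port of each copy is merged with the $i$-th left port of the next copy into one edge.

The *triple* of a piece of width $c$ is the chain of three copies, made into a piece of width $c+1$ as follows.

- Its left ports are those of the first copy, followed by the spare port of the **third** copy.
- Its right ports are those of the third copy, followed by the spare port of the **first** copy.
- Its spare port is that of the middle copy.

The crossing is essential. If the spare port of the first copy became a left port, that copy would have $c+1$ left ports among only $2c+1$ boundary edges.

**Lemma 3.** *Let $P$ be a balanced piece.*

*(a) The triple of $P$ is balanced.*

*(b) In a chain of $n$ copies of $P$, let $A$ consist of the first $a$ copies and $B$ of the others, where $1\le a<n$. This partition is pinned.*

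PROOF (LEMMA 3). Let $W$ be a nonempty vertex set of a chain, with part $W_i$ in the $i$-th copy. Suppose $\nu$ parts are nonempty and $W_p$ is the first of them. We have $d(W)=\sum_i d(W_i)-2\sum_i e(W_{i-1},W_i)$ and $e(W_{i-1},W_i)\le\lambda(W_i)$. Every nonempty part after $W_p$ therefore contributes at least $d(W_i)-2\lambda(W_i)\ge1$. Hence

$$d(W)\ge d(W_p)+\nu-1\ge3.\tag{4}$$

By symmetry, (4) also holds with the last nonempty part in place of $W_p$.

(a) Let $\lambda'(W)$ count the left ports of the triple at $W$. If $W_1=\emptyset$, then $\lambda'(W)\le1$ and $d(W)\ge3$ suffices. If $W_1\ne\emptyset$ and $W_3=\emptyset$, then $\lambda'(W)=\lambda(W_1)$ and $d(W)\ge d(W_1)$ suffices.

If both $W_1$ and $W_3$ are nonempty, then $d(W)\ge d(W_1)+2$. This follows from (4) if $W_2\ne\emptyset$, and from $d(W)=d(W_1)+d(W_3)$ otherwise. So $d(W)\ge2\lambda(W_1)+3\ge2\lambda'(W)+1$. The right ports are symmetric.

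(b) A nonempty set $W\subseteq B$ has $e(W,A)=\lambda(W_{a+1})$. Thus (4) and balance give $d(W)>2e(W,A)$. Likewise $d(W)>2e(W,B)$ for nonempty $W\subseteq A$. For a nonempty set $D$ with parts $D_A\subseteq A$ and $D_B\subseteq B$, it follows that

$$d(D)-2|\delta(D)\cap E(A,B)|=\big[d(D_A)-2e(D_A,B)\big]+\big[d(D_B)-2e(D_B,A)\big]+2e(D_A,D_B)>0.\qquad\square$$

Let $P_0$ be a balanced piece of width $c_0$, and let $P_{i+1}$ be the triple of $P_i$. For $j\ge0$ and $n\ge1$, the region $R(P_0,j,n)$ is the chain of $n$ copies of $P_j$, with every remaining port leading to its own outside vertex. Its boundary capacity is

$$k=2(c_0+j)+n.\tag{5}$$

It contains $n3^j$ copies of $P_0$, which we call *blocks*. The *clusters* are the copies of $P_1,\dots,P_j$ used in the construction, together with the whole region if $n\ge2$. Each cluster is a chain of copies of a balanced piece.

**Lemma 4.** *A block outside a cluster $X$ is adjacent to at most one block of $X$.*

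PROOF (LEMMA 4). We may assume that $X$ is a copy of $P_i$ with $i\ge1$. The copies of $P_i$ form a row. The left ports of $X$ are merged with the equally numbered right ports of its predecessor, or lead to outside vertices if there is no predecessor. The same holds on the right.

The spare port of $X$ either leads to an outside vertex or becomes a left or right port of a later triple. In the second case it passes over two thirds of that triple. So it ends in neither the predecessor nor the successor of $X$.

Two edges from one outer block to $X$ are therefore both left ports or both right ports of $X$, say left ports. Consider the right ports of the predecessor. Those numbered up to $c_0$ belong to its last block. The others are spare ports of pairwise distinct blocks. Each of these blocks lies in the first third of a triple, so none of them is the last block. Hence both edges have numbers at most $c_0$, and both end in the first block of $X$. □

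For a subset $D$ of a block $K$, let $b(D)=e(D,K\setminus D)$.

**Lemma 5.** *Let $Z\subseteq U\subseteq R(P_0,j,n)$, where $Z$ meets at least two blocks. Suppose that for every block $K$ disjoint from $Z$ and every $D\subseteq U\cap K$, the number of ports of $K$ at $D$ is at most $b(D)$. Then $Z$ is not safe in $U$.*

PROOF (LEMMA 5). Let $X$ be the smallest cluster containing $Z$. Then $Z$ meets at least two members of the chain $X$. By Lemma 3(b), there is a pinned partition $X=A\cup B$ such that $Z$ meets both sides.

Let $S$ consist of $A$ together with all outside vertices and all blocks outside $X$ that are adjacent to $A$. By Lemma 4 none of these is adjacent to $B$. Thus $\delta(S)\cap\delta(X)=\emptyset$.

Let $D\subseteq U$ meet $Z$. We pass from $S$ to $S\triangle D$ in stages. First the vertices of $D\cap X$ change sides, which strictly increases the cut by Observation 2. Then the vertices of $D\cap K$ change sides, for one block $K$ outside $X$ at a time. Before its turn, $K$ lies entirely on one side. The change therefore adds $b(D\cap K)$ inner edges to the cut and removes at most the ports at $D\cap K$. By hypothesis the cut does not decrease. Hence $d(S\triangle D)>d(S)$, and Observation 1 applies. □

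### 3.2. The Extremal Regions

Now let $P_0$ be a single vertex with three ports. It is balanced and has width one. The resulting region has a short description. Its vertices are the $n3^j$ consecutive integers starting at $-(3^j-1)/2$. Each $x$ is joined to $x+1$. In addition,

$$x=3^iy\quad\text{with }y\equiv-1\pmod 3\text{ and }0\le i<j\qquad\text{is joined to}\qquad x+5\cdot3^i.$$

These edges are present whenever both ends exist, and boundary edges fill all degrees up to three. The shape, a path with chords at all scales, resembles the Hanoi networks of Boettcher et al. [1].

**Theorem 6.** *For all $q\ge2$ and $k\ge2q-1$ there is an irreducible region with boundary capacity $k$, unit capacities, all degrees equal to three, and*

$$3^{q-2}(k-2q+2)$$

*vertices. None of its subsets with two or more vertices is connectivity-$q$ linked, so the bound (3) is exact.*

*For every $k\ge3$, the maximum number of vertices left in a region of boundary capacity $k$ after exhaustive shrinking by (1) equals $f(k)$. The same is true if only (2) is used, or if every set that is safe in the window $U=Z$ may be shrunk.*

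PROOF (THEOREM 6). Take $j=q-2$ and $n=k-2q+2$. By (5) the boundary capacity is $k$. For $U=Z$ the hypothesis on outer blocks in Lemma 5 holds trivially, so the region is irreducible.

Given $Z$ with $|Z|\ge2$, take the pinned partition $(A,B)$ from the proof of Lemma 5. It satisfies $e(A,B)\le j+1<q$. The pinning inequality for $D=Z\cap A$ gives $e(Z\cap A,Z\cap B)<e(Z\cap A,V\setminus Z)$, and the same holds with $A$ and $B$ exchanged. So $Z$ is not connectivity-$q$ linked.

For $q=\lceil k/2\rceil$ the region has $f(k)$ vertices. The matching upper bound is Lemma 1(b). □

Exchanging the roles of vertices and edges turns these regions into hypergraphs of rank three with the same well-linked sets. So the bound $2^k$ in [7, Lemma 2.2] cannot be lowered below $f(k)$.

## 4. Rules with Lookahead

A rule that looks beyond $Z$ might notice that the boundary conditions which split $Z$ cannot occur. To prevent this, we use a torus as the block.

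Let $g\ge3$ and $L=8g$. Take the $L\times L$ toroidal grid on $\mathbb Z_L^2$ and *mark* the vertices $(x,y)$ with $x\equiv y\pmod g$. Every row and every column has eight marked vertices. Consecutive ones are separated by a *gap* of $g-1$ unmarked vertices. Each marked vertex receives a left and a right port with the same number, and $(0,0)$ also receives the spare port.

This piece $P_0$ has width $c_0=64g$. It is balanced: a nonempty proper subset $W$ has $d(W)\ge4+2\lambda(W)$ and $\lambda(W)=\rho(W)$, while the whole torus has $2c_0+1$ ports.

A *band* $H$ is a union of $4g$ cyclically consecutive columns, so $b(H)=2L$. In every row, both the band and its complement contain four marked vertices. We call the middle two of each four *central*. Let $\mu(D)$ be the number of marked vertices in $D$. For a given band, let $\mu^*(D)$ be the number of central vertices in $D$.

**Lemma 7.** *Let $D$ be a set of at most $g^2/64$ vertices of the torus.*

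*(a) If $D\ne\emptyset$, then $b(D)\ge2\mu(D)+1$.*

*(b) For every band $H$, we have $b(H\triangle D)\ge2L+\mu^*(D)$.*

PROOF (LEMMA 7). Call a row or column *heavy* if it contains at least $g-1$ vertices of $D$, and *light* otherwise. The number $h$ of heavy rows is at most $|D|/(g-1)\le g/32$.

If $h\ge1$, at least $g-1$ columns meet $D$. At most $|D|/L\le g/512$ of them are contained in $D$, and each of the others contains two edges of $\delta(D)$. Since $2(g-1-g/512)\ge g\ge32h$, we have in all cases

$$\delta(D)\text{ contains at least }32h\text{ vertical edges.}\tag{6}$$

In a light row, every gap contains a vertex outside $D$.

(a) A light row contains at least two edges of $\delta(D)$ for each of its marked vertices in $D$. If $h\ge1$, then (6) yields $b(D)\ge2(\mu(D)-8h)+32h\ge2\mu(D)+1$. The same holds by symmetry if some column is heavy. If all rows and columns are light, then $b(D)\ge\max\{4\mu(D),1\}\ge2\mu(D)+1$.

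(b) In a light row, choose a vertex outside $D$ in each of the six gaps next to central vertices. The chosen vertices cut the row into six arcs. Two arcs have their ends on different sides of $H\triangle D$, so each of them contains a cut edge. Each of the other four arcs contains one central vertex, and it contains two cut edges if that vertex is in $D$.

Thus a light row has at least $2+z$ cut edges, where $z$ counts its central vertices in $D$. A heavy row falls short of this bound by at most six. The vertical edges cut by $H\triangle D$ are exactly those cut by $D$, so (6) makes up for the heavy rows. □

**Theorem 8.** *Let $r,m\ge0$ be integers and let $g=\max\{2^{13}(2r+1),\lceil\sqrt{128m}\,\rceil\}$. For every $k>128g$ there is an $(r,m)$-irreducible region with boundary capacity $k$, unit capacities, maximum degree at most seven, and at least $3^{k/2-64g}$ vertices.*

PROOF (THEOREM 8). Write $k=2(64g+j)+n$ with $j\ge0$ and $n\in\{1,2\}$. Take $R=R(P_0,j,n)$ with the torus as block. It has $n3^jL^2\ge3^{k/2-64g}$ vertices.

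Let $Z\subseteq R$ with $|Z|\ge2$, let $U$ be an $(r,m)$-window of $Z$, and let $K$ be a block disjoint from $Z$. Paths enter $K$ only at marked vertices. So if a vertex $(x,y)$ of $K$ is within distance $r$ of $Z$, then $x-y$ is congruent modulo $g$ to one of $-r,\dots,r$. By the choice of $g$,

$$|U\cap K|\le64g(2r+1)+m\le g^2/64.\tag{7}$$

**(Several blocks)** Suppose $Z$ meets at least two blocks. A nonempty subset $D$ of a block carries at most $2\mu(D)+1$ ports. By (7) and Lemma 7(a), Lemma 5 applies, and $Z$ is not safe in $U$.

**(One block)** Suppose $Z$ lies in a block $X$. Rows and columns play symmetric roles, so we may assume that $Z$ meets two columns. Choose a band $H$ that contains exactly one of these two. Let $S$ consist of the copies of $H$ in all blocks, together with the outside vertices adjacent to them. Then $S$ splits $Z$.

Every edge between blocks joins two copies of the same torus vertex. Hence $\delta(S)$ consists of exactly $2L$ horizontal edges in each block. The copies of a marked vertex, joined by the ports numbered up to $c_0$, form a path through all blocks that ends in outside vertices. We call this path a *wire*.

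Let $D\subseteq U$ meet $Z$, and write $D_K=D\cap K$. Let $K^+$ be the block after $X$, and put $D_{K^+}=\emptyset$ if $X$ is the last block. The cut $\delta(S\triangle D)$ contains the following disjoint groups of edges.

1. It contains at least $2L+\mu^*(D_K)$ edges inside every block $K\ne X$, by (7) and Lemma 7(b).
2. It contains at least $2L-\mu^*(D_X)$ horizontal edges of $X$. Indeed, a row with fewer than two cut edges lies entirely on one side. Then $D$ contains its part inside the band or its part outside the band, and thus two of its central vertices.
3. It contains at least $\mu^*(D_X)-\mu^*(D_{K^+})$ of the wire edges that leave $X$ to the right.

Together these are at least $d(S)$ edges. It remains to find one more. If $D_X$ is not a union of columns, a vertical edge of $X$ is cut. Otherwise $D_X$, being nonempty, contains a marked vertex. Followed to the left, its wire ends in an outside vertex, which is not in $D$. So a wire edge to the left of $X$ is cut.

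In both cases $d(S\triangle D)>d(S)$. By Observation 1, $Z$ is not safe in $U$. □

For $r=o(k)$ and $m=o(k^2)$, Theorem 8 and Lemma 1 show that the largest $(r,m)$-irreducible regions have $3^{k/2-o(k)}$ vertices. For a small constant $\varepsilon>0$, their size is still exponential when $r\le\varepsilon k$ and $m\le\varepsilon k^2$. By Lemma 2 it drops to $\mathcal O(k^3)$ once $m$ reaches $2\gamma k^3$.

## 5. Planar Instances

Many of the instances in [9] have planar base graphs, so one may hope for a better guarantee in that case. We show that planarity gains only a constant factor for the window $U=Z$. The proof uses the classical duality between planar cuts and shortest paths.

A *disc* is a plane graph in which every face is bounded by a simple cycle. Its *dual region* has a vertex for every inner face and a unit edge for every edge of the disc. The edges of the outer cycle become boundary edges, each with its own outside vertex. A *seam* is a path that joins two vertices of the outer cycle and otherwise runs in the interior. It partitions the inner faces into two sets.

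**Lemma 9.** *If a seam $F$ is the unique shortest path between its ends in the disc, then the partition it defines is pinned in the dual region.*

PROOF (LEMMA 9). For a nonempty set $D$ of inner faces, $\delta(D)$ corresponds to a nonempty union of edge-disjoint cycles of the disc. So it suffices to show that every cycle $C$ has fewer than half of its edges in $F$.

Assume that $C$ shares an edge with $F$. The other edges of $C$ form paths with distinct ends on $F$. Each of these paths is strictly longer than the subpath of $F$ with the same ends. Replacing the paths by these subpaths turns $C$ into a closed walk in $F$, which uses every edge an even number of times. Hence the subpaths cover all edges of $C\cap F$, and $|C\setminus F|>|C\cap F|$. □

**Theorem 10.** *For every $k\ge17$ there is an irreducible region with boundary capacity $k$ and $3^{-7}f(k)$ vertices that is planar, with all outside vertices on the outer face. Each of its vertices has total incident capacity $17$.*

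PROOF (THEOREM 10). We construct discs $\Delta_c$ for $c\ge8$. The outer cycle of $\Delta_c$ has length $2c+1$, and its vertices are numbered modulo $2c+1$. The disc $\Delta_8$ is a bare cycle. For $c>8$, the disc $\Delta_c$ has two *main seams* of length $c-1$. They run from $0$ to $c$ and from $0$ to $c+1$, and they meet only in $0$. We maintain the following property.

> (P) Every shortest path between two vertices of the outer cycle uses only edges of the outer cycle and of the main seams.

**(Construction)** Let $h=\lfloor c/2\rfloor\ge4$. On the outer cycle of $\Delta_c$, consider the paths

$$F=(h,h-1,\dots,h-c)\qquad\text{and}\qquad F'=(h,h+1,\dots,h+c).$$

Their last vertices are adjacent. Glue one mirror image of $\Delta_c$ to $\Delta_c$ along $F$ and another one along $F'$. The result $\Delta_{c+1}$ has an outer cycle of length $(c+1)+1+(c+1)$. We number it so that the old vertex $h$ becomes $0$, and we take $F$ and $F'$ as its main seams.

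**(Property (P))** Call the main seams of the three copies *old seams*. Every old seam has an end on $F$ or $F'$ that is at least $h-1\ge3$ steps away from both ends of that path. In the middle copy and in its image along $F$, this is the end $0$. In the image along $F'$, it is the end $c$ or $c+1$.

Let $Q$ be a shortest path between two outer vertices of $\Delta_{c+1}$. Its length is at most $c+1$. It decomposes into subpaths, each of which is a shortest path within one copy between two outer vertices of that copy. By (P) for $\Delta_c$, the path $Q$ uses only the new outer cycle, $F$, $F'$, and old seams.

Suppose $Q$ uses an edge of an old seam. Then it contains the whole seam, which has $c-1$ edges, and in particular the end $w$ described above. As $w$ is not on the new outer cycle, $Q$ continues beyond $w$. It must either traverse another old seam or follow $F$ or $F'$ to an end. Both take at least three more edges. So $Q$ has length at least $c+2$, a contradiction. This proves (P).

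In the graph formed by the new outer cycle, $F$, and $F'$, any path other than $F$ between the ends of $F$ has length at least $c+1$. The same holds for $F'$. By (P), both are unique shortest paths in $\Delta_{c+1}$. By Lemma 9, both define pinned partitions.

For $k=2c+1$ we take the dual region of $\Delta_c$. It has $3^{c-8}=3^{-7}f(k)$ vertices. For $k=2c+2$ we glue only the mirror image along $F$ to $\Delta_c$, which gives $2\cdot3^{c-8}=3^{-7}f(k)$ faces. Outer vertices are again at distance at most $c+1$, so the same argument shows that $F$ defines a pinned partition.

**(Irreducibility)** Give each face an address with one letter per gluing step, recording the copy in which it lies. Two faces that share an edge are mirror images in some gluing step, so their addresses differ in exactly one letter.

Let $Z$ be a set of at least two faces. Let $X$ be the face set of the smallest disc of the construction that contains $Z$. One of the seams along which this disc was glued gives a pinned partition $X=A\cup B$ such that $Z$ meets both sides.

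The faces of $X$ agree in the letters of all later steps, and a face outside $X$ differs from them in one of those letters. Such a face is therefore adjacent to at most one face of $X$. Let $S$ consist of $A$ and its neighbours outside $X$. Then $\delta(S)\cap\delta(X)=\emptyset$. By Observations 1 and 2, $Z$ is not safe in the window $Z$. □

## 6. Conclusion

For undirected regions with integer capacities and boundary capacity $k\ge3$, exhaustive use of the subgraph condition of Liers and Pardella leaves exactly $f(k)=\Theta(3^{k/2})$ vertices in the worst case. No correct shrinking rule that sees only the edges incident with the shrunk set has a better worst case, and planarity gains only a constant factor. Lookahead to distance $o(k)$ and to $o(k^2)$ further vertices of the region does not change the base $\sqrt3$. Polynomial size is attainable, but only with larger windows.

These are worst-case statements, and they do not conflict with the reductions measured in [9] on instances from physics and computer vision. They do not cover operations that replace a subgraph by something other than a contraction. Two questions remain open. The first is where between $k^2$ and $k^3$ additional vertices the worst case becomes polynomial. The second is whether Theorem 8 also holds for planar regions.
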